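\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the classification of\\
Nakamura numbers for computable simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kumabe and Mihara determined the possible Nakamura numbers of computable simple
games in which the empty coalition loses, for each of the thirty-two classes
defined by monotonicity, properness, strongness, nonweakness, and the existence
of a finite carrier. We give a short, self-contained proof of their
classification, including the fact that every listed value is attained. All the
required games without a finite carrier come from one operation: a player of a
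finite game is replaced by a committee in which disjoint pairs vote in turn and
the first unanimous pair decides. The pigeonhole principle supplies pairs for
which this vote terminates on every recursive coalition.

\medskip
\emph{Journal of Economic Literature} Classifications: C71, C69, D71.

\emph{Keywords:} Nakamura number, voting games, compound games, computability.
\end{abstract}

\section{Introduction}

The \emph{Nakamura number} of a simple game is the least number of winning
coalitions that have no member in common. It measures how large an agenda the
players can handle. By the theorem of \citet{nakamura79}, a finite set of
alternatives contains an undominated element at every preference profile exactly
when its size is below this number.

\citet{km08b} ask how the number depends on the conventional axioms when there
are countably many players and the game is \emph{computable}. Monotonicity,
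properness, strongness, and nonweakness divide the games into sixteen
\emph{types}. Each type divides further into \emph{finite} games (those with a
finite carrier) and \emph{infinite} games. Their answer, for games in which the
empty coalition loses, is Table~\ref{summary}.

\begin{table}[ht]
\caption{The Classification of \citet{km08b}}\label{summary}
\begin{center}
\begin{tabular}{rllcrll}\hline\hline
Type & Finite & Infinite & & Type & Finite & Infinite\\
\cline{1-3}\cline{5-7}
$1\,({+}{+}{+}{+})$ & 3 & 3 & & $9\,({-}{+}{+}{+})$ & 2 & 2\\
$2\,({+}{+}{+}{-})$ & $+\infty$ & none & & $10\,({-}{+}{+}{-})$ & none & none\\
$3\,({+}{+}{-}{+})$ & $\ge3$ & $\ge3$ & & $11\,({-}{+}{-}{+})$ & $\ge2$ & $\ge2$\\
$4\,({+}{+}{-}{-})$ & $+\infty$ & $+\infty$ & & $12\,({-}{+}{-}{-})$ & $+\infty$ & $+\infty$\\
$5\,({+}{-}{+}{+})$ & 2 & 2 & & $13\,({-}{-}{+}{+})$ & 2 & 2\\
$6\,({+}{-}{+}{-})$ & none & none & & $14\,({-}{-}{+}{-})$ & none & none\\
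$7\,({+}{-}{-}{+})$ & 2 & 2 & & $15\,({-}{-}{-}{+})$ & 2 & 2\\
$8\,({+}{-}{-}{-})$ & none & none & & $16\,({-}{-}{-}{-})$ & none & none\\
\hline
\end{tabular}

\medskip
\parbox{115mm}{\footnotesize
The entries are the Nakamura numbers of computable games in which $\emptyset$
loses. The four signs record, in order, whether the game is monotonic, proper,
strong, and nonweak. ``$\ge k$'' stands for all the integers from $k$ on
(no infinite value is included), and ``none'' marks an empty class.}
\end{center}
\end{table}

The table has two notable consequences for these games. First, a finite Nakamura
number above three requires a proper, nonstrong, nonweak game. Second, apart from
the dictatorial type~2, the finite and the infinite games of a type have the same
possible Nakamura numbers.

In this paper we give a short proof of the whole table (Theorem~\ref{main}): no
other values occur, and every listed value does occur.\footnote{%
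\citet[footnote~4]{km08b} do not formally assert that every entry is attained;
for several entries they refer to a working-paper version of \citet{km11}.}
Most of the work in the original proof goes into constructing infinite computable
games, and it is done in three ways. A game of type~1 is built from sets of
binary strings, through six lemmas and three claims \citep[Appendix~A]{km08b}.
Types 3 and~11 are then reached through six lemmas on products of games. The
other types rest on a more elaborate family of games \citep[Section~6]{km11},
whose construction must be reopened for types 9 and~13
\citep[Appendix~B]{km08b}. We know of no later proof of the full table.
\citet[Lemma~3]{fk17} record the restrictions for monotonic games with finitely
many players, where this difficulty does not arise.

We replace all three constructions by one. Let disjoint pairs of players vote in
turn, and let the first unanimous pair decide. This rule is monotonic, and it
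treats ``yes'' and ``no'' alike. The only danger is that every pair disagrees. To
rule that out, give each Turing program three players of its own. If the program
describes a coalition, then two of the three vote alike, and we make those two a
pair. The resulting committee can take the seat of a single player in a finite
game, and Proposition~\ref{subst} gives simple conditions under which the type is
unchanged. It then remains only to exhibit finite games, each of which serves
both columns of the table.

\bigskip

Several ingredients have earlier sources. Putting a committee in place of a
player is a case of the compound games of \citet{shapley62}. Decision by the
first unanimous pair appears in the ``d-strings'' of \citet[Section~6.2]{km11};
\citet{ab24} study rules of this kind for finite electorates. Kumabe and Mihara
use the fixed pairs $\{2i,2i+1\}$. A recursive coalition can split all of these,
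so they need a second, diagonal mechanism to stop the vote, and they must
reconcile it with the first. Our simplification is to diagonalize in the
\emph{choice of the pairs}, so that no stopping mechanism is needed. Defeating
each program on a few vertices reserved for it is a standard method in recursive
graph coloring \citep[see][]{bean76,gasarch98}. The arguments that exclude values
from the table are essentially those of \citet{mihara04} and
\citet{km08a,km08b}. We include them in full, in a form that avoids determining
strings. From recursion theory we use only the effective listing of programs, the
Parameter Theorem, and the undecidability of the halting problem \citep{soare87}.

\section{Framework}

The definitions are those of \citet{km08b}.

\subsection{Simple games}

The set of players is $N=\{0,1,2,\dots\}$. A \textbf{coalition} is a recursive
subset $S$ of~$N$, and $S^c=N\setminus S$. A \textbf{(simple) game} is a set
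$\omega$ of coalitions. Its members \textbf{win} and the other coalitions
\textbf{lose}; we call this the \textbf{status} of a coalition.
\emph{Throughout the paper, the empty coalition is required to lose.}

A game is \textbf{monotonic} if every coalition that includes a winning coalition
wins. It is \textbf{proper} if $S$ and $S^c$ never both win, and \textbf{strong}
if they never both lose. It is \textbf{weak} if it has a \textbf{veto player},
that is, a player who belongs to every winning coalition. It is
\textbf{dictatorial} if, for some player~$i$, the winning coalitions are exactly
those containing~$i$. A dictatorial game has type~2.

\begin{lemma}\label{weak}
A weak game is proper. A game that is both weak and strong is dictatorial.
\end{lemma}

\begin{proof}
Let $i$ be a veto player. Of $S$ and $S^c$, the one that omits $i$ loses. If the
game is strong, the one that contains $i$ must therefore win.
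\end{proof}

The \textbf{Nakamura number} $\nu(\omega)$ of a nonweak game is the least
cardinality of a family of winning coalitions with no common member. For a weak
game, $\nu(\omega)=+\infty$. Since $\emptyset$ loses, we always have
$\nu(\omega)\ge2$.

A coalition $C$ is a \textbf{carrier} if every coalition $S$ has the same status
as $S\cap C$. A game is \textbf{finite} if it has a finite carrier, and
\textbf{infinite} otherwise. A game with a finite carrier~$I$ is specified by its
winning subsets of~$I$, and we call it a game \textbf{on~$I$}. Its type and its
Nakamura number can be read off from those subsets, with complements taken
in~$I$. A player $i\in I$ is \textbf{pivotal} (at $X\subseteq I\setminus\{i\}$)
if $X$ and $X\cup\{i\}$ differ in status.

\subsection{The computability notion}

Write $\varphi_e$ for the partial function computed by program~$e$. If
$\varphi_e$ is the characteristic function of a coalition~$S$, then $e$ is a
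\textbf{characteristic index} for~$S$. A game is \textbf{computable} if some
partial recursive function takes the value~1 at every characteristic index for a
winning coalition and the value~0 at every characteristic index for a losing one.
A game on a finite set $I$ is computable, since an index for $S$ lets us find
$S\cap I$.

\section{Preliminary Results}

This section contains all the recursion theory in the proof. We first derive a
consequence of computability and then construct infinite computable games.

\subsection{Finite winning coalitions}

\begin{prop}[\citealp{mihara04}]\label{finitewin}
A nonempty computable game has a finite winning coalition.
\end{prop}

\begin{proof}
We use the familiar argument behind the Rice--Shapiro theorem. Suppose that $S$
wins and all finite coalitions lose. Put
\[
S_e=\{i\in S:\text{the computation of $\varphi_e(e)$ does not halt within $i$ steps}\}.
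\]
By the Parameter Theorem, a characteristic index for $S_e$ can be computed
from~$e$. If $\varphi_e(e)$ halts, then $S_e$ is finite and loses. Otherwise
$S_e=S$ wins. Computing the status of $S_e$ thus decides the halting problem,
which is impossible.
\end{proof}

\subsection{A committee of pairs}

Fix $n\ge1$ and let $M=\{n,n+1,n+2,\dots\}$. A set \textbf{splits} a pair of
players if it contains exactly one of the two.

\begin{lemma}\label{pairs}
There is an infinite, effectively generated list $P_0,P_1,\dots$ of mutually
disjoint two-element subsets of $M$ such that no coalition splits all of them.
\end{lemma}

\begin{proof}
Run all programs in parallel, program $e$ on the three inputs
\[
n+3e,\qquad n+3e+1,\qquad n+3e+2.
\]
If and when program $e$ has halted on all three with outputs in $\{0,1\}$, two of
the inputs have the same output. Append one such pair (say, the lexicographically
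first) to the list. The pairs are disjoint because the triples are. Every
characteristic index contributes a pair, so the list is infinite. The pair
contributed by an index for $S$ is not split by~$S$.
\end{proof}

The \textbf{deciding pair} of a coalition $S$ is the first pair in the list that
$S$ does not split. It lies either inside $S$ or inside $S^c$. Define the
\textbf{committee game}
\[
\eta=\{S:\text{the deciding pair of the coalition $S$ lies inside $S$}\}.
\]
Clearly $M$ is a carrier of~$\eta$.

\begin{lemma}\label{committee}
The game $\eta$ is computable, monotonic, proper, strong, and infinite.
\end{lemma}

\begin{proof}
Given an index for $S$, test $P_0,P_1,\dots$ until the deciding pair appears. By
Lemma~\ref{pairs} the search ends, so $\eta$ is computable.

Suppose that $S\in\eta$ has deciding pair $P_s$, and let $S'\supseteq S$ be a
coalition. Then $S'$ includes $P_s$ and meets every earlier pair. So $S'$ meets
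its own deciding pair, and hence includes it. Thus $\eta$ is monotonic.

The coalitions $S$ and $S^c$ have the same deciding pair, and exactly one of them
includes it. Thus $\eta$ is proper and strong.

Finally, a finite set $C$ is disjoint from some $P_s$. Let $R$ consist of one
member of each of $P_0,\dots,P_{s-1}$. Then $R$ loses and $R\cup P_s$ wins,
although they agree on~$C$. So $C$ is not a carrier.
\end{proof}

\begin{remark}
Some subsets of $N$ do split every pair, and on them the vote never ends. By
Lemma~\ref{pairs} they are not recursive, so the game need not assign them a
status.
\end{remark}

\subsection{Substituting the committee for a player}

Let $\gamma$ be a game on $I=\{0,\dots,n\}$. We let the committee cast the vote
of player~$n$. For each coalition $S$, define a subset of $I$ by
\[
\pi(S)=\begin{cases}
(S\setminus M)\cup\{n\} & \text{if $S\in\eta$,}\\
S\setminus M & \text{otherwise,}
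\end{cases}
\]
and let $\gamma^*$ consist of the coalitions $S$ with $\pi(S)\in\gamma$.

\begin{prop}\label{subst}
Suppose that player $n$ is pivotal in $\gamma$, and that $\gamma$ either is
nonweak or has a veto player $i<n$. Then $\gamma^*$ is an infinite computable
game in which $\emptyset$ loses. It has the same type as $\gamma$, and
$\nu(\gamma^*)\le\nu(\gamma)$.
\end{prop}

\begin{proof}
By Lemma~\ref{committee}, we can compute $\pi(S)$ from an index for~$S$, so
$\gamma^*$ is computable. By the same lemma, $\pi$ preserves inclusion and
$\pi(S^c)=I\setminus\pi(S)$. For $X\subseteq I$, put $\widehat X=X\cup M$ if
$n\in X$, and $\widehat X=X$ otherwise. Then $\pi(\widehat X)=X$. In particular
$\pi(\emptyset)=\emptyset$, so $\emptyset$ loses.

Both $\pi$ and $X\mapsto\widehat X$ preserve inclusion and status. Hence
$\gamma^*$ is monotonic if and only if $\gamma$ is. As $S$ varies,
$(\pi(S),\pi(S^c))$ ranges over exactly the pairs $(X,I\setminus X)$. Hence
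$\gamma^*$ is proper if and only if $\gamma$ is, and likewise for strongness.

A veto player $i<n$ of $\gamma$ is also a veto player of $\gamma^*$. If instead
$X_1,\dots,X_m\subseteq I$ win in $\gamma$ and have no common member, then
$\widehat X_1,\dots,\widehat X_m$ win in $\gamma^*$ and have no common member. So
the types agree, and $\nu(\gamma^*)\le\nu(\gamma)$.

Finally, let $n$ be pivotal at $X$, and let $C$ be finite. Since $M$ is a carrier
of $\eta$ and $C$ is not, there are coalitions $R,R'\subseteq M$ that agree
on~$C$, with $R\notin\eta$ and $R'\in\eta$. Then $X\cup R$ and $X\cup R'$ agree
on~$C$, but their images $X$ and $X\cup\{n\}$ under $\pi$ differ in status. So
$C$ is not a carrier of~$\gamma^*$.
\end{proof}

\section{The Main Results}

\begin{theorem}[\citealp{km08b}]\label{main}
Consider the computable games in which the empty coalition loses. In each of the
thirty-two classes, the Nakamura numbers that occur are exactly those listed in
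Table~\ref{summary}.
\end{theorem}

The proof occupies this section.\footnote{%
The finite examples are elementary. Several of them appear in \citet{km08b,km11},
and those of Section~\ref{large} are variations on the ``all but one player''
game used by \citet[Section~4.2]{km08b}.}
We begin with the \emph{weak} games, which make up the even-numbered types and
have $\nu=+\infty$. By Lemma~\ref{weak}, types 6, 8, 10, 14, and~16 are empty,
and type~2 consists of the dictatorial games, which are finite.

For types 4 and~12, take the two games on $\{0,1\}$ whose only winning sets are
$\{0,1\}$ and $\{0\}$, respectively. The first is monotonic and the second is
not. Each has veto player~0 and is not dictatorial, so each is proper and
nonstrong. In each, player~1 is pivotal at $\{0\}$. Proposition~\ref{subst}
therefore gives infinite computable games of both types.

We turn to the \emph{nonweak} games.

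\begin{lemma}\label{upper}
If $\omega$ is computable and nonweak, then $\nu(\omega)$ is finite. If it is
also strong, then $\nu(\omega)\le3$.
\end{lemma}

\begin{proof}
A nonweak game is nonempty, so by Proposition~\ref{finitewin} we can choose a
finite winning coalition $F$ of least size. For each $i\in F$, some winning
coalition $S_i$ omits~$i$. The coalitions $F$ and $S_i$ ($i\in F$) have no common
member, so $\nu(\omega)$ is finite.

Since $\emptyset$ loses, we can pick $i\in F$. The coalition $F\setminus\{i\}$
loses. If $\omega$ is strong, then $F$, $(F\setminus\{i\})^c$, and $S_i$ all win,
and they have no common member.
\end{proof}

\subsection{Small Nakamura numbers}

\begin{lemma}\label{two}
\textup{(i)} If $\omega$ is nonproper, or is both strong and nonmonotonic, then
it is nonweak and $\nu(\omega)=2$.
\textup{(ii)} If $\omega$ is monotonic and proper, then $\nu(\omega)\ge3$.
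\end{lemma}

\begin{proof}
We have $\nu(\omega)=2$ exactly when there are two disjoint winning coalitions.
(i)~A nonproper game has two by definition. If a strong game has a winning $S$
inside a losing $T$, take $S$ and $T^c$.
(ii)~If $S$ and $T$ are disjoint and win in a monotonic game, then
$S^c\supseteq T$ wins too, so the game is nonproper.
\end{proof}

By Lemmas \ref{upper} and~\ref{two}, computable games of type~1 have $\nu=3$, and
those of types 5, 7, 9, 13, and~15 have $\nu=2$. For these types it remains to
show that the classes are nonempty.

\begin{prop}\label{small}
Each of the types $1$, $5$, $7$, $9$, $13$, and $15$ contains a finite game and
an infinite computable game.
\end{prop}

\begin{proof}
By Proposition~\ref{subst}, it suffices to give a game of each type on
$I=\{0,\dots,n\}$ in which $n$ is pivotal. The games are listed below. A set
under ``both win'' or ``both lose'' has that status together with its complement
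in~$I$, and so shows that the game is nonproper or nonstrong.
\begin{center}
\begin{tabular}{rclccc}\hline
Type & $n$ & $X\subseteq I$ wins iff & both win & both lose & $n$ pivotal at\\
\hline
1  & 2 & $\#X\ge2$ & & & $\{0\}$\\
5  & 1 & $X\ne\emptyset$ & $\{0\}$ & & $\emptyset$\\
7  & 3 & $X\supseteq\{0,1\}$ or $X\supseteq\{2,3\}$ & $\{0,1\}$ & $\{0,2\}$ & $\{2\}$\\
9  & 2 & $\#X$ is odd & & & $\emptyset$\\
13 & 2 & $X\ne\emptyset$ and $X\ne\{0,1\}$ & $\{0\}$ & & $\emptyset$\\
15 & 1 & $\#X=1$ & $\{0\}$ & $\emptyset$ & $\emptyset$\\
\hline
\end{tabular}
\end{center}
The first three games are monotonic. In the last three, $\{0\}$ wins and
$\{0,1\}$ loses. The games for types 1 and~9 are proper and strong because
$\#X+\#(I\setminus X)=3$. Those for types 5 and~13 are strong because every set
containing $n$ wins. The first game is nonweak because $\{0,1\}$, $\{0,2\}$, and
$\{1,2\}$ win. The others are nonweak by Lemma~\ref{two}(i).
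\end{proof}

\subsection{Large Nakamura numbers}\label{large}

Only types 3 and~11 are left. By Lemmas \ref{upper} and~\ref{two}, the Nakamura
number of a computable game is an integer $k\ge3$ for type~3 and an integer
$k\ge2$ for type~11. The next proposition therefore completes the proof of
Theorem~\ref{main}.

\begin{prop}\label{big}
For each integer $k\ge3$, type~$3$ contains a finite game and an infinite
computable game with Nakamura number~$k$. The same holds for type~$11$ and each
integer $k\ge2$.
\end{prop}

\begin{proof}
Let $n=k$, $K=\{0,\dots,k-1\}$, and $K_i=K\setminus\{i\}$ for $i\in K$. Define
two games on $I=K\cup\{k\}$ by
\begin{align*}
\alpha&=\{X\subseteq I:\#(K\setminus X)\le1\text{ and }X\ne K_0\} && (k\ge3),\\
\beta&=\{K_0,K_1,\dots,K_{k-1}\} && (k\ge2).
\end{align*}
Let $\gamma$ be either game. Exactly one of $K_0$ and $K_0\cup\{k\}$ wins, so
player $k$ is pivotal. The one that wins, together with $K_1,\dots,K_{k-1}$,
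gives $k$ winning sets with no common member. By Proposition~\ref{subst},
$\gamma^*$ is an infinite computable game of the same type as~$\gamma$, and
$\nu(\gamma^*)\le\nu(\gamma)\le k$.

On the other hand, $\pi(S)\cap K=S\cap K$, so a winning coalition of $\gamma^*$
omits at most one member of~$K$. Fewer than $k$ such coalitions must have a
common member. Hence $\nu(\gamma^*)=\nu(\gamma)=k$.

It remains to identify the types. In $\alpha$, a proper superset of a winning set
omits at most one member of $K$ and is too large to be $K_0$, so $\alpha$ is
monotonic. It is proper because $\nu(\alpha)\ge3$. It is nonstrong because $K_0$
and its complement $\{0,k\}$ both lose. So $\alpha$ has type~3.

The game $\beta$ is nonmonotonic because $K_0$ wins and $I$ loses. It is proper
because every set containing $k$ loses. It is nonstrong because $\emptyset$ and
$I$ both lose. So $\beta$ has type~11.
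\end{proof}

\begin{thebibliography}{99}

\bibitem[Athanasoglou and Bonkoungou(2024)]{ab24}
Athanasoglou, S. and Bonkoungou, S. (2024).
\newblock Sequential unanimity voting rules for binary social choice.
\newblock arXiv:2402.13009.

\bibitem[Bean(1976)]{bean76}
Bean, D.~R. (1976).
\newblock Effective coloration.
\newblock \emph{Journal of Symbolic Logic}, 41:469--480.

\bibitem[Freixas and Kurz(2017)]{fk17}
Freixas, J. and Kurz, S. (2017).
\newblock Bounds for the Nakamura number.
\newblock arXiv:1711.06611.

\bibitem[Gasarch(1998)]{gasarch98}
Gasarch, W. (1998).
\newblock A survey of recursive combinatorics.
\newblock In \emph{Handbook of Recursive Mathematics}, volume~2. Elsevier,
Amsterdam.

\bibitem[Kumabe and Mihara(2008a)]{km08a}
Kumabe, M. and Mihara, H.~R. (2008a).
\newblock Computability of simple games: A characterization and application to
the core.
\newblock \emph{Journal of Mathematical Economics}, 44:348--366. arXiv:0705.3227.

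\bibitem[Kumabe and Mihara(2008b)]{km08b}
Kumabe, M. and Mihara, H.~R. (2008b).
\newblock The Nakamura numbers for computable simple games.
\newblock \emph{Social Choice and Welfare}, 31:621--640. arXiv:1107.0439
(references to footnotes and appendices are to this version).

\bibitem[Kumabe and Mihara(2011)]{km11}
Kumabe, M. and Mihara, H.~R. (2011).
\newblock Computability of simple games: A complete investigation of the
sixty-four possibilities.
\newblock \emph{Journal of Mathematical Economics}, 47:150--158. arXiv:1102.4037.

\bibitem[Mihara(2004)]{mihara04}
Mihara, H.~R. (2004).
\newblock Nonanonymity and sensitivity of computable simple games.
\newblock \emph{Mathematical Social Sciences}, 48:329--341.

\bibitem[Nakamura(1979)]{nakamura79}
Nakamura, K. (1979).
\newblock The vetoers in a simple game with ordinal preferences.
\newblock \emph{International Journal of Game Theory}, 8:55--61.

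\bibitem[Shapley(1962)]{shapley62}
Shapley, L.~S. (1962).
\newblock Simple games: An outline of the descriptive theory.
\newblock \emph{Behavioral Science}, 7:59--66.

\bibitem[Soare(1987)]{soare87}
Soare, R.~I. (1987).
\newblock \emph{Recursively Enumerable Sets and Degrees}.
\newblock Springer-Verlag, Berlin.

\end{thebibliography}

\end{document}
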